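\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pclass}{\mathcal{P}^{H,B,\sigma}_{\zeta_\star}}

\title{A Short Proof of the Tight Lower Bound for Local SGD\\ with Heterogeneous Data and Intermittent Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{patel2024} determined the worst-case error of local SGD on smooth convex problems with bounded heterogeneity at the optimum. Their lower bound has four terms. They prove one and import three from \citet{glasgow2022}, whose argument rests on a technical analysis of the bias of SGD iterates. We prove all four terms from scratch in under two pages, using one four-dimensional instance. The main step treats the identity of a machine as one more centered random variable, so that a single use of Jensen's inequality bounds the drift caused by both noise and heterogeneity. The same instance gives the lower bound for an arbitrary outer step size.
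\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that $M$ machines, holding data distributions $\mathcal D_1,\dots,\mathcal D_M$, cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big(F(x):=\frac1M\sum_{m\in[M]}F_m(x)\Big),\qquad F_m(x):=\E_{z\sim\mathcal D_m}f(x;z).
\end{equation}
In \textbf{local SGD}, every machine takes $K$ stochastic gradient steps on its own objective, the results are averaged, and this is repeated for $R$ rounds. Let $H$ bound the smoothness, $B$ the distance to the optimum, $\sigma$ the noise, and $\zeta_\star$ the heterogeneity at the optimum. The main theorem of \citet[Theorem~1]{patel2024} says that no step size brings the worst-case error below the order of
\begin{equation}\label{eq:rate}
\mathcal E:=\underbrace{\frac{HB^2}{R}}_{\text{optimization}}
+\underbrace{\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}}_{\text{noise drift}}
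+\underbrace{\frac{\sigma B}{\sqrt{MKR}}}_{\text{statistical}}
+\underbrace{\frac{(H\zeta_\star^2B^4)^{1/3}}{R^{2/3}}}_{\text{heterogeneity drift}}.
\end{equation}
This matches the rate in the upper bound of \citet{koloskova2020}.

The existing proof was built over several papers. \citet{woodworth2020a} introduced a hard instance with a flat coordinate, a steep coordinate, and a \emph{kink}, that is, a coordinate on which the curvature jumps at the optimum. They obtained the noise drift with $K^{2/3}$ in place of $K^{1/3}$. \citet{woodworth2020b} gave a construction for the heterogeneity drift. \citet{glasgow2022} sharpened both results. They estimate how far the mean of SGD on the kink departs from gradient descent, show that this bias persists for starting points near the optimum, and convert it into function error. Heterogeneity needs a different instance and another lemma. Finally, \citet{patel2024} obtained $HB^2/R$ from two rank-one quadratics and placed these beside the instance of \citet{glasgow2022}. Later work refines the bound under second-order heterogeneity \citep{patel2025,patel2026}.

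We keep the known building blocks but use none of these results. Three observations shorten the analysis.

\paragraph{1. One inequality gives both drift terms.} Follow a uniformly random machine through one round on the kink.
\begin{quote}
\textbf{\textit{Its iterate is at least a sum of three independent terms, coming from the starting point, the identity of the machine, and the noise. Jensen's inequality lets us discard any two of them.}}
\end{quote}
Keeping the noise gives one drift term, and keeping the identity gives the other (Lemma~\ref{lem:kink}).

\paragraph{2. Only the mean has to be tracked on the kink.} The argument needs nothing about the starting point of a round except that its mean is nonnegative. We never show that the iterates stay near the optimum, and we do not separate the step sizes below $1/(HK)$ from those above it.

\paragraph{3. One trade-off gives all four terms.} We let the rank-one quadratics supply the flat coordinate (Lemma~\ref{lem:regression}). All estimates then depend on a single number, the progress made in one round, and there are no separate lower bounds to combine.

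\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$, and take $0^0=1$. Norms are Euclidean, and $\succeq$ hides a positive absolute constant.

\section{Setting and Preliminaries}\label{sec:setting}
\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Term of \eqref{eq:rate} & Source in \citet{patel2024} & Source here\\
\midrule
Optimization & Rank-one quadratics and a lemma on gradient descent & Lemma~\ref{lem:regression}\\
Statistical & Imported from \citet{glasgow2022} & Lemma~\ref{lem:regression}\\
Noise drift & Imported: iterate-bias analysis & Lemma~\ref{lem:kink}\\
Heterogeneity drift & Imported: a separate instance and lemma & Lemma~\ref{lem:kink}\\
\bottomrule
\end{tabular}
\caption{Where each term of the lower bound comes from.}
\end{table}

Fix $H,B>0$ and $\sigma,\zeta_\star\ge0$. Each $F_m$ is convex with $H$-Lipschitz gradient. The stochastic gradients are unbiased and satisfy $\E_{z\sim\mathcal D_m}\|\nabla f(x;z)-\nabla F_m(x)\|^2\le\sigma^2$ for all $x$. The function $F$ attains its minimum, and all its minimizers have norm at most $B$.

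\begin{assumption}[Heterogeneity at the Optimum]\label{ass:zeta}
Every minimizer $x^\star$ of $F$ satisfies $\frac1M\sum_{m}\|\nabla F_m(x^\star)\|^2\le\zeta_\star^2$.
\end{assumption}

The instances with all these properties form the class $\Pclass$. With inner step size $\eta>0$, outer step size $\beta>0$, and independent samples $z^m_{r,k}\sim\mathcal D_m$, round $r$ of local SGD is
\begin{equation}\label{eq:lsgd}
x^m_{r,0}=x_{r-1},\qquad
x^m_{r,k+1}=x^m_{r,k}-\eta\nabla f(x^m_{r,k};z^m_{r,k}),\qquad
x_r=x_{r-1}+\frac\beta M\sum_{m\in[M]}(x^m_{r,K}-x_{r-1}).
\end{equation}
Plain averaging is the case $\beta=1$.

\begin{remark}[The Exact Statement]\label{rem:conventions}
Theorem~1 of \citet{patel2024} leaves three conventions implicit: $M\ge2$, the bound is capped at $HB^2$, and the step size being tuned is $\eta$, with $\beta=1$ as in \citet{glasgow2022}. We make them explicit because the statement is false if any one is dropped (Appendix~\ref{app:conventions}). Section~\ref{sec:outer} proves the terms that remain true when $\beta$ is also tuned.
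\end{remark}

\begin{remark}[Normalization]\label{rem:scale}
After rescaling and translating, we may take $H=B=2$, place the optimum at $0\in\R^4$, and start at $x_0=(1,1,1,1)$ (Appendix~\ref{app:scale}). The construction and both lemmas use this normalization.
\end{remark}

\section{One Instance for All Four Terms}\label{sec:lower}
A two-step example shows why noise and heterogeneity can be handled together. Consider the kink
\[
\psi(w):=\tfrac12w^2-\tfrac14[w]_+^2 .
\]
Start at its minimizer $W_0=0$ and take steps $W_{k+1}=W_k-\eta(\psi'(W_k)-Z_k)$, where $Z_0$ and $Z_1$ are centered. Then $\E W_2=\frac{\eta^2}{2}\E[Z_0]_+$, whatever the joint law of the two perturbations. They may be independent, as sampling noise is. They may also be equal, as happens when they are the gradient offset of a randomly chosen machine.

We now define the instance. Give $\lfloor M/2\rfloor$ machines the sign $s_m=1$ and equally many the sign $s_m=-1$. If $M$ is odd, the last machine gets $s_m=0$. A sample on machine $m$ is $z=(s_m,\xi)$ with $\xi\sim\mathcal N(0,\sigma^2/2)$. For a parameter $\epsilon\in(0,1/4]$ and $x=(u,v,w,y)$, let
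\begin{equation}\label{eq:instance}
f(x;s,\xi):=\underbrace{\tfrac12\big(\langle a_s,(u,v)\rangle-\xi\big)^2}_{\text{rank-one regression}}
+\underbrace{\psi(w)-(\zeta_\star s+\xi)w}_{\text{tilted kink}}+\,y^2,
\qquad a_s:=\big(|s|\sqrt{1-\epsilon},\ s\sqrt\epsilon\big).
\end{equation}
A direct check (Appendix~\ref{app:instance}) shows that the instance is admissible, that $x^\star=0$, and that
\begin{equation}\label{eq:growth}
F(x)-F(x^\star)\ \ge\ \tfrac14\big(u^2+\epsilon v^2+w^2+y^2\big).
\end{equation}
So it suffices to find one coordinate of $x_R=(u_R,v_R,w_R,y_R)$ that is large. Put
\[
\rho:=1-(1-\eta)^K,\qquad \nu:=\frac{\sigma}{\sqrt{2K}},\qquad \delta:=\max\{\zeta_\star,\nu\}.
\]
Here $\rho$ is the fraction of the distance to the optimum that $K$ gradient steps cover on a quadratic of curvature one. The first lemma says that slow progress leaves $v$ large, while fast progress makes $u$ noisy.

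\begin{lemma}[Regression]\label{lem:regression}
Let $\eta,\beta>0$ and $\gamma:=\beta\rho$.
\begin{itemize}
\item[(a)] If $\gamma\le 1/(2\epsilon R)$, then $\E v_R\ge1/2$.
\item[(b)] If $\gamma>0$, then $\E u_R^2\ge\min\{1,\gamma\nu^2/(2M)\}$.
\item[(c)] If $\gamma\ge4$, then $\E u_R^2\ge1$.
\end{itemize}
\end{lemma}

The second lemma says that fast progress also keeps $w$ away from the optimum, however many machines there are. It replaces both drift analyses of \citet{glasgow2022}.

\begin{lemma}[Kink]\label{lem:kink}
If $K\ge2$, $\beta=1$ and $0<\eta\le1$, then $\E w_R\ge\min\{1,\rho\delta/24\}$.
\end{lemma}

The coordinate $y$ rules out $\eta>1$. Choosing $\epsilon$ to be of the order of the claimed error then gives the theorem. All proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[{\citealp[Theorem~1]{patel2024}}]\label{thm:main}
Let $K,M\ge2$, $R\ge1$, $H,B>0$ and $\sigma,\zeta_\star\ge0$. There is an instance in $\Pclass$, in dimension four, on which local SGD with $x_0=0$ and $\beta=1$ satisfies, for every $\eta>0$,
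\[
\E F(x_R)-F(x^\star)\ \succeq\ \min\left\{HB^2,\ \frac{HB^2}{R}+\frac{(H\sigma^2B^4)^{1/3}}{K^{1/3}R^{2/3}}+\frac{\sigma B}{\sqrt{MKR}}+\frac{(H\zeta_\star^2B^4)^{1/3}}{R^{2/3}}\right\}.
\]
\end{theorem}

\begin{remark}[Origin of the Ingredients]
The kink and the use of flat and steep coordinates to constrain $\eta$ are due to \citet{woodworth2020a}. Driving the kink with Gaussian noise and comparing it with a quadratic follow \citet{glasgow2022}. The nearly parallel rank-one quadratics, and the fact that a round on them is one gradient step, are due to \citet{patel2024}. \citet{patel2026} already obtain the heterogeneity drift without requiring the machines to differ in curvature. Our contribution is the proof of Lemma~\ref{lem:kink} and the assembly of these parts around the single quantity $\rho$.
\end{remark}

\subsection{Tuning the Outer Step Size}\label{sec:outer}
When $\beta$ is free, local SGD can imitate mini-batch SGD, which has no drift \citep{woodworth2020b,glasgow2022}. The other two terms persist, by Lemma~\ref{lem:regression} alone.

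\begin{proposition}\label{prop:outer}
Let $M\ge2$, $K,R\ge1$, $H,B>0$ and $\sigma\ge0$. There is an instance in $\mathcal P^{H,B,\sigma}_{\zeta_\star=0}$ on which local SGD with $x_0=0$ satisfies, for all $\eta,\beta>0$,
\[
\E F(x_R)-F(x^\star)\ \succeq\ \min\left\{HB^2,\ \frac{HB^2}{R}+\frac{\sigma B}{\sqrt{MKR}}\right\}.
\]
\end{proposition}
The case $\sigma=0$ is the lower bound that \citet{patel2024} prove for two step sizes.

\section{Discussion}
The proof explains why the two drift terms in \eqref{eq:rate} have the same form. Over one round, noise of size $\sigma$ spreads the machines at least as much, up to a constant, as a gradient offset of size $\sigma/\sqrt K$. The kink turns either kind of spread into bias. To reach error well below $\epsilon$ in the flat direction, the algorithm needs $\rho\succeq1/(\epsilon R)$. This conflicts with the limit $\rho\le1$, with the variance $\rho\nu^2/M$, and with the squared bias $\rho^2\delta^2$. These three conflicts give the optimization term, the statistical term, and the two drift terms. The algorithm-independent lower bound and the upper bounds of \citet{patel2024} are separate results, which we do not revisit.

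\begin{thebibliography}{9}
\bibitem[Glasgow et~al.(2022)]{glasgow2022}
M.~Glasgow, H.~Yuan, and T.~Ma.
Sharp bounds for federated averaging (local SGD) and continuous perspective.
\emph{AISTATS}, 2022. arXiv:2111.03741.

\bibitem[Koloskova et~al.(2020)]{koloskova2020}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich.
A unified theory of decentralized SGD with changing topology and local updates.
\emph{ICML}, 2020.

\bibitem[Patel(2025)]{patel2025}
K.~K. Patel.
\emph{What Makes Local Updates Effective: The Role of Data Heterogeneity and Smoothness}.
PhD thesis, Toyota Technological Institute at Chicago, 2025. arXiv:2507.00195.

\bibitem[Patel et~al.(2024)]{patel2024}
K.~K. Patel, M.~Glasgow, A.~Zindari, L.~Wang, S.~U. Stich, Z.~Cheng, N.~Joshi, and N.~Srebro.
The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication.
\emph{COLT}, 2024. Extended version: arXiv:2405.11667.

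\bibitem[Patel et~al.(2026)]{patel2026}
K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang.
What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity.
arXiv:2607.14731, 2026.

\bibitem[Woodworth et~al.(2020a)]{woodworth2020a}
B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro.
Is local SGD better than minibatch SGD?
\emph{ICML}, 2020. arXiv:2002.07839.

\bibitem[Woodworth et~al.(2020b)]{woodworth2020b}
B.~Woodworth, K.~K. Patel, and N.~Srebro.
Minibatch vs local SGD for heterogeneous distributed learning.
\emph{NeurIPS}, 2020. arXiv:2006.04735.
\end{thebibliography}

\appendix

\section{Missing Details from Section~\ref{sec:setting}}

\subsection{Proof of Remark~\ref{rem:conventions}}\label{app:conventions}
This subsection is not needed for the lower bounds. Recall that $T$ steps of gradient descent with step size $1/H$ have error at most $HB^2/(2T)$.
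\begin{itemize}
\item \emph{Two machines are needed.} For $M=1$ and $\sigma=0$, local SGD is gradient descent with $KR$ steps. Its error $HB^2/(2KR)$ is not $\succeq HB^2/R$.
\item \emph{The cap is needed.} On any instance, the expected error tends to $F(0)-F(x^\star)\le HB^2/2$ as $\eta\to0$, whereas $\mathcal E$ is unbounded in $\sigma$ and $\zeta_\star$.
\item \emph{The outer step size cannot be free.} Let $\sigma=0$, $\beta=1/(\eta KH)$ and $\eta\to0$. On any instance, $x_R$ tends to the $R$th iterate of gradient descent on $F$ with step size $1/H$, whose error is at most $HB^2/(2R)$. For $\zeta_\star=HB$, however, $\mathcal E\ge HB^2/R^{2/3}$.
\end{itemize}

\subsection{Proof of Remark~\ref{rem:scale}}\label{app:scale}
Put $h=H/2$ and $b=B/2$. Let $\tilde f$ be a normalized instance with noise $\sigma/(hb)$ and heterogeneity $\zeta_\star/(hb)$, and set $f(x;z)=hb^2\tilde f\big((1,1,1,1)+x/b;\,z\big)$. This instance lies in $\Pclass$. Local SGD on $f$ from $0$ with inner step size $\eta$ corresponds to local SGD on $\tilde f$ from $(1,1,1,1)$ with inner step size $h\eta$. The error, the cap, and every term of $\mathcal E$ are all multiplied by $hb^2$.

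\section{Missing Details from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Basic Properties of the Instance}\label{app:instance}
The three summands of \eqref{eq:instance} are convex and $2$-smooth, and they use disjoint coordinates. So $f(\cdot;z)$ is convex and $2$-smooth, and the three blocks evolve separately. The gradient noise is $-\xi\cdot(a_s,1,0)$, with second moment at most $\sigma^2$.

Let $\theta:=\frac1M\sum_m s_m^2\in[2/3,1]$. Since the signs sum to zero,
\begin{equation}\label{eq:hessian}
\frac1M\sum_{m}a_{s_m}a_{s_m}^\top=\operatorname{diag}(\lambda,\theta\epsilon),\qquad \lambda:=\theta(1-\epsilon)\ge\tfrac12 .
\end{equation}
Hence $F(x)-F(0)=\frac\lambda2u^2+\frac{\theta\epsilon}2v^2+\psi(w)+y^2$. This gives \eqref{eq:growth} and shows that $0$ is the only minimizer. It is at distance $2$ from $x_0$. Also $\|\nabla F_m(0)\|=\zeta_\star|s_m|\le\zeta_\star$ for every $m$, which gives Assumption~\ref{ass:zeta}.

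Both lemmas use the following notation. Let $q:=1-\eta$, and let $\xi_0,\dots,\xi_{K-1}$ be the noise on one machine in one round. For $0\le k\le K$, define
\[
\rho_k:=\sum_{j<k}\eta q^{k-1-j}=1-q^k,\qquad G_k:=\sum_{j<k}\eta q^{k-1-j}\xi_j .
\]
Then $\rho_K=\rho$ and $G_k$ is a centered Gaussian. Its at most $K$ coefficients sum to $\rho_k$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:variance}
\E G_k^2\ \ge\ \frac{\sigma^2}{2}\cdot\frac{\rho_k^2}{K}=\rho_k^2\nu^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regression}}
\begin{proof}
A machine with $s\ne0$ moves $p=(u,v)$ only along the unit vector $a_s$, and the component $t=\langle a_s,p\rangle$ follows $t_{k+1}=qt_k+\eta\xi_k$. Its displacement in round $r$ is therefore
\[
\big(G_K-\rho\langle a_s,p_{r-1}\rangle\big)\,a_s .
\]
This also holds for $s=0$, where $a_s=0$. Average over the machines, whose copies of $G_K$ are independent of each other and of $p_{r-1}$. By \eqref{eq:hessian} and \eqref{eq:variance},
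\[
\E v_r=(1-\theta\epsilon\gamma)\,\E v_{r-1},\qquad
\E u_r^2\ \ge\ (1-\lambda\gamma)^2\,\E u_{r-1}^2+\frac{\lambda\gamma^2\nu^2}{M}.
\]
Recall that $u_0=v_0=1$. For (a), we get $\E v_R\ge(1-\frac1{2R})^R\ge\frac12$. For (b), let $c=\min\{1,\gamma\nu^2/(2M)\}$. If $\E u_{r-1}^2\ge c$, then $\E u_r^2\ge(1-\lambda\gamma)^2c+2\lambda\gamma c\ge c$, and induction applies. For (c), $\lambda\gamma\ge2$, so $\E u_r^2$ never decreases.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kink}}
\begin{proof}
We show that
\begin{equation}\label{eq:round}
\E w_{r-1}\ge0\quad\Longrightarrow\quad \E w_r\ \ge\ (1-\rho)\,\E w_{r-1}+\rho\cdot\frac{\rho\delta}{24}.
\end{equation}
Since $\rho\in(0,1]$, the right side is a convex combination, and the lemma follows by induction from $w_0=1$.

Choose a machine uniformly at random, independently of the run. Let $s$ be its sign and let $W_0,\dots,W_K$ be its $w$-iterates in round $r$, so that $W_0=w_{r-1}$ and $\E W_K=\E w_r$. The update $W_{k+1}=qW_k+\eta(\zeta_\star s+\xi_k)+\frac\eta2[W_k]_+$ unrolls to
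\begin{equation}\label{eq:unroll}
W_k=q^kW_0+\rho_k\zeta_\star s+G_k+\frac12\sum_{j<k}\eta q^{k-1-j}[W_j]_+ .
\end{equation}
We use this identity twice.

First drop the last sum, which is nonnegative because $q\ge0$. The three remaining terms have nonnegative means. They are independent, because the noise is fresh and has the same law on every machine. For independent $X,Y$ with $\E Y\ge0$, Jensen's inequality gives $\E[X+Y]_+\ge\E[X]_+$. Therefore, by \eqref{eq:variance},
\[
\E[W_k]_+\ \ge\ \max\big\{\E[\rho_k\zeta_\star s]_+,\ \E[G_k]_+\big\}
\ \ge\ \rho_k\max\Big\{\frac{\theta\zeta_\star}{2},\ \frac{\nu}{\sqrt{2\pi}}\Big\}
\ \ge\ \frac{\rho_k\delta}{3}.
\]

Now take expectations in \eqref{eq:unroll} at $k=K$ and insert this bound:
\[
\E w_r\ \ge\ (1-\rho)\,\E w_{r-1}+\frac\delta6\sum_{j<K}\eta q^{K-1-j}\rho_j .
\]
Both $\eta q^{K-1-j}$ and $\rho_j$ are nondecreasing in $j$. Also $\rho_j\ge j\rho/K$, because $\rho_0=0$ and the increments $\rho_{j+1}-\rho_j=\eta q^j$ are nonincreasing. Chebyshev's sum inequality and $K\ge2$ give
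\[
\sum_{j<K}\eta q^{K-1-j}\rho_j\ \ge\ \rho\cdot\frac1K\sum_{j<K}\rho_j\ \ge\ \rho^2\,\frac{K-1}{2K}\ \ge\ \frac{\rho^2}{4}.
\]
This proves \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Use the instance \eqref{eq:instance} with
\[
\epsilon:=\min\left\{\frac14,\ \max\Big\{\frac1{2R},\ \frac{\nu}{\sqrt{MR}},\ \Big(\frac\delta R\Big)^{2/3}\Big\}\right\}.
\]
This does not depend on $\eta$, and $\epsilon\succeq\min\{HB^2,\mathcal E\}$ since $H=B=2$. By \eqref{eq:growth}, it suffices to show that one of $\E u_R^2$, $\epsilon\,\E v_R^2$, $\E w_R^2$ and $y_R^2$ is $\succeq\epsilon$.

If $\eta>1$, then $y_R^2=(1-2\eta)^{2KR}\ge1$. If $\rho\le1/(2\epsilon R)$, then $\epsilon\,\E v_R^2\ge\epsilon/4$ by Lemma~\ref{lem:regression}(a). Otherwise $\eta\le1$ and $1/(2\epsilon R)<\rho\le1$. Then $\epsilon>1/(2R)$, so the definition of $\epsilon$ leaves two possibilities.
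\begin{itemize}
\item If $\epsilon\le\nu/\sqrt{MR}$, Lemma~\ref{lem:regression}(b) gives
$\displaystyle \E u_R^2\ge\min\Big\{1,\frac{\nu^2}{4\epsilon MR}\Big\}\ge\frac\epsilon4$.
\item If $\epsilon\le(\delta/R)^{2/3}$, Lemma~\ref{lem:kink} gives
$\displaystyle \E w_R\ge\min\Big\{1,\frac{\delta}{48\epsilon R}\Big\}\ge\frac{\sqrt\epsilon}{48}$, so $\E w_R^2\ge\epsilon/48^2$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:outer}}
\begin{proof}
Use \eqref{eq:instance} with $\zeta_\star=0$ and $\epsilon:=\min\{1/4,\max\{1/(8R),\nu/\sqrt{MR}\}\}$, which has the order of the claimed bound. If $\gamma\le1/(2\epsilon R)$ or $\gamma\ge4$, then \eqref{eq:growth} and part (a) or (c) of Lemma~\ref{lem:regression} give error $\succeq\epsilon$. Otherwise $1/(2\epsilon R)<\gamma<4$. Then $\epsilon>1/(8R)$, so $\epsilon\le\nu/\sqrt{MR}$, and part (b) gives $\E u_R^2\ge\min\{1,\nu^2/(4\epsilon MR)\}\ge\epsilon/4$.
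\end{proof}

\end{document}
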